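# Sharp Worst-Case Bounds for Pareto Surface Approximation in Decision Space with Smooth Objectives and Linear Constraints

Claude

*Autonomous unpublished manuscript*

We ask how many efficient solutions of a convex multicriteria problem must be stored if their convex combinations, formed in decision space, are to reproduce the Pareto surface within $\varepsilon$. Sandwich algorithms bound this error in objective space and can require order $\varepsilon^{-(n-1)/2}$ solutions for $n$ objectives. We determine the worst-case order of the true requirement for fixed numbers $n\ge2$ of objectives and $m\ge2$ of variables, objectives with Lipschitz gradients, and a polytope as feasible region. For strongly convex objectives, under any fixed bound greater than one on the condition number, the order is
$$\varepsilon^{-\alpha/2},\qquad \alpha=\sum_{l=1}^{m-1}2^{-\lceil l/(n-1)\rceil}.$$
Without strong convexity it is $\varepsilon^{-\min\{2(n-1),\,m-1\}/4}$. The constants in the upper bounds are proportional to the number of faces of the polytope, and the lower bounds hold for cubes. The main step is a sharp bound on the number of points needed to approximate the convex hull of a set of given integer covering dimension. For curves of bounded length in $\mathbb R^3$ and tolerance $\delta$, this number is of worst-case order $\delta^{-3/4}$.

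*Key words*: multicriteria optimization; Pareto optimality; sandwich algorithms; convex hull approximation; covering numbers

## 1. Introduction

A common way to explore a convex multicriteria problem is to store finitely many efficient solutions and let a decision maker blend them. In radiation therapy planning, the stored solutions are treatment plans and the blend is a convex combination of their beam intensities (Monz et al. 2008). How many plans such a database should contain has been studied empirically by Craft and Bortfeld (2008).

Sandwich algorithms build the database by enclosing the Pareto surface between two polyhedra (Rennen et al. 2011, Bokrantz and Forsgren 2013). The inner polyhedron is obtained by blending objective vectors. The decision maker blends solutions, and by convexity the result can be better than the inner polyhedron predicts.

Bokrantz and Forsgren (2013) keep these two operations apart. Their Definition 3.2 measures the error of the convex hull in decision space, whereas their algorithm reduces an upper bound on this error that is computed in objective space. They find the bound pessimistic in experiments, and they recover part of the difference by concave transformations of the objectives. This raises a question that, to our knowledge, has not been posed: what size of database does the definition itself require?

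We answer the question for objectives with Lipschitz gradients and linear constraints. This is the regularity of the one-sided quadratic dose penalties used in radiation therapy, which are not twice differentiable. For strongly convex objectives, the answer depends on the number of variables in an unexpected way. With two objectives and $m=2,3,4,5$ variables, the worst-case exponents of $1/\varepsilon$ are $1/4$, $3/8$, $7/16$, and $15/32$. The corresponding exponent for sandwich algorithms is $1/2$.

The exponents come from a geometric result. Let $A\subseteq\mathbb R^m$ be a bounded set that can be covered by $O(s^{-d})$ balls of radius $s$ for every $s\le1$, where $d$ is a positive integer. Its convex hull can be approximated within $\delta$ by $O(\delta^{-d})$ points, by taking a net. It can also be approximated by $O(\delta^{-(m-1)/2})$ points, by the theorem of Bronshtein and Ivanov (1975). We show that both bounds can be improved by a power of $\delta$ whenever $d<m-1$, and we find the best exponent.

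## 2. Preliminaries

### 2.1. Notation and Terminology

The vector of ones is $e$, the Euclidean norm is $\|\cdot\|$, and the Euclidean unit ball is $B$, with dimensions given by the context. The polar of a set $E$ is $E^\circ$. The number of nonempty faces of a polytope $X$, including $X$ itself, is $\Phi(X)$. Throughout, $n,m\ge2$ and $k=m-1$. For a positive integer $d$, we define
$$\alpha(d,m)=\sum_{l=1}^{k}2^{-\lceil l/d\rceil}.$$
This equals $k/2$ if $d\ge k$, and it is smaller than both $d$ and $k/2$ if $d<k$. With $J=\lceil k/d\rceil$, summation gives
$$\alpha(d,m)=d-(J+1)d\,2^{-J}+k\,2^{-J}.\tag{1}$$

### 2.2. Problem Formulation

We study the problem
$$(\mathrm{MOP})\qquad \underset{x\in X}{\text{minimize}}\quad f(x)=(f_1(x)\cdots f_n(x))^T$$
under the conventional Pareto order. Its efficient set is denoted by $X^*$.

**DEFINITION 2.1 (PROBLEM CLASS).** For $\mu\in[0,1)$, the class $\mathcal P(n,m,\mu)$ consists of the problems with the following properties:

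- The set $X\subseteq B\subseteq\mathbb R^m$ is a nonempty polytope.
- Each $f_i-\frac\mu2\|\cdot\|^2$ is convex on $\mathbb R^m$.
- Each $\nabla f_i$ is 1-Lipschitz on $\mathbb R^m$ and has norm at most one on $X$.

Any problem with a polytope as feasible region and convex objectives with Lipschitz gradients belongs to such a class after $x$ and $f$ are rescaled. For $\mu>0$, the number $1/\mu$ bounds the condition number.

### 2.3. The Weighting Method

Let $W=\{w\in\mathbb R^n: w\ge0,\ e^Tw=1\}$. For $w\in W$, let $F_w=w^Tf$ and $r(w)=\min_X F_w$. Every efficient solution minimizes some $F_w$ over $X$ (Miettinen 1999, Theorem 3.1.4). Conversely, every $F_w$ has an efficient minimizer, found by minimizing $e^Tf$ over its minimizers.

If $\mu>0$, the minimizer $x(w)$ is unique, so that $X^*=x(W)$. For $x=x(w)$ and $\bar x=x(\bar w)$, strong convexity and the two optimality conditions give
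$$\mu\|\bar x-x\|^2\le(\nabla F_w(\bar x)-\nabla F_w(x))^T(\bar x-x)\le(\nabla F_w(\bar x)-\nabla F_{\bar w}(\bar x))^T(\bar x-x).$$
Hence
$$\|x(w)-x(\bar w)\|\le\|w-\bar w\|_1/\mu.\tag{2}$$

### 2.4. Quantifying the Approximation Error

The following error measure is that of Bokrantz and Forsgren (2013, Definition 3.2), specialized to the Pareto order.

**DEFINITION 2.2 (ERROR AND DATABASE SIZE).** For a finite nonempty set $D\subseteq X$, let
$$\operatorname{err}(D)=\sup_{x^*\in X^*}\ \min_{x\in\operatorname{conv}(D)}\ \max_i\,\bigl(f_i(x)-f_i(x^*)\bigr).$$
We denote by $N(\varepsilon)$ the least cardinality of a set $D\subseteq X^*$ with $\operatorname{err}(D)\le\varepsilon$.

The stored solutions are required to be efficient, as they are in sandwich algorithms. Without this requirement, the vertices of $X$ would give zero error.

**PROPOSITION 2.1.** *It holds that $\operatorname{err}(D)=\max_{w\in W}\bigl(\min_{x\in\operatorname{conv}(D)}F_w(x)-r(w)\bigr)$.*

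PROOF. Write the maximum over $i$ as a maximum over $w\in W$, and exchange it with the minimum over $x$ by the minimax theorem. Then take the supremum over $x^*$ for fixed $w$, using that $F_w$ has an efficient minimizer. □

## 3. The Selection Algorithm

### 3.1. The Algorithmic Idea

At a minimizer in the relative interior of a face of $X$, the gradient of $F_w$ is orthogonal to that face. A displacement of length $\delta$ within the face therefore costs at most $\delta^2/2$. It is thus enough to approximate, face by face, the convex hull of the efficient solutions within a distance of order $\sqrt\varepsilon$.

We use *farthest-point selection* for this purpose. Given a compact set $A$ and a tolerance $\delta$, start from any point of $A$. Then repeatedly add a point of $A$ that is farthest from the convex hull of the points already chosen, for as long as that distance exceeds $\delta$.

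**Algorithm 3.1** (Selection of efficient solutions for $\mu>0$)

1. Set $\delta=\sqrt{\varepsilon/3}$. Choose a grid in $W$ such that every $w\in W$ is within $\ell_1$-distance $\mu\delta$ of a grid point.
2. Compute $x(w)$ for every grid point $w$.
3. For each face $G$ of $X$, apply farthest-point selection with tolerance $\delta$ to the computed solutions in the relative interior of $G$, if there are any.
4. Return the union $D$ of the selected sets.

### 3.2. Relation to Previous Work

The exponent $(n-1)/2$ for approximation in objective space goes back to Dudley (1974) and Bronshtein and Ivanov (1975). Convergence rates of sandwich algorithms are studied by Lammel and Küfer (2023). For a single weight parameter, Giesen et al. (2012) obtain the order $\varepsilon^{-1/2}$ for piecewise constant approximation of solution paths. These results do not use the improvement that comes from blending solutions.

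Farthest-point selection is a standard procedure, and greedy schemes of this type are analyzed by Kamenev (1992) and Blum et al. (2019). The Dudley–Bronshtein–Ivanov bound has been refined for elongated and thin bodies (Bonnet 2018, Arya and Mount 2023). The hull of a curve need not be thin, however.

The closest result in terms of dimension that we know of concerns the plane. If the extreme points of a planar convex body have upper Minkowski dimension $d\le1$, then its approximation exponent is at most $1/(3-d)$ (Berck et al. 2010, Vernicos 2017). We treat integer $d$ in every ambient dimension.

Our upper bound uses two known ideas. One is to add a multiple of the normal vector to a boundary point, as in Dudley (1974) and Minty (1962). The other is that a cap of a convex body and the corresponding set of normals have reciprocal shapes, as in the work on Macbeath regions by Arya et al. (2017) and Arya and Mount (2023). The new step is to apply these ideas at several length scales and to combine the resulting inequalities. The construction of objectives in §5.2 is a variant of smooth convex interpolation (Taylor et al. 2017).

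### 3.3. The Number of Solutions Required

Our main result is the following. Its proof is given in §5.

**THEOREM 3.1.** *Let $n,m\ge2$ and $\mu\in[0,1)$, and put*
$$\beta=\begin{cases}\alpha(n-1,m)/2&\text{if }\mu>0,\\ \min\{2(n-1),\,m-1\}/4&\text{if }\mu=0.\end{cases}$$
*There are constants $c,C>0$, depending only on $n$, $m$, and $\mu$, such that the following hold for every $\varepsilon\in(0,1]$.*

*(i) Every problem in $\mathcal P(n,m,\mu)$ has $N(\varepsilon)\le C\,\Phi(X)\,\varepsilon^{-\beta}$. For $\mu>0$, Algorithm 3.1 returns a set that satisfies this bound and has error at most $\varepsilon$.*

*(ii) Some problem in $\mathcal P(n,m,\mu)$, which depends on $\varepsilon$ and has a cube of dimension at most $m$ as feasible region, has $N(\varepsilon)\ge c\,\varepsilon^{-\beta}$.*

The exponent for $\mu=0$ is the one that the two classical bounds yield. Strong convexity lowers it exactly when $m>n$, as Table 1 illustrates.

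**Table 1. The Exponent $\beta$**

| | $m=2$ | $m=3$ | $m=4$ | $m=5$ | $m=6$ |
|---|---|---|---|---|---|
| $n=2,\ \mu>0$ | 1/4 | 3/8 | 7/16 | 15/32 | 31/64 |
| $n=2,\ \mu=0$ | 1/4 | 1/2 | 1/2 | 1/2 | 1/2 |
| $n=3,\ \mu>0$ | 1/4 | 1/2 | 5/8 | 3/4 | 13/16 |
| $n=3,\ \mu=0$ | 1/4 | 1/2 | 3/4 | 1 | 1 |

## 4. Approximating the Convex Hull of a Low-Dimensional Set

**THEOREM 4.1.** *Let $d$ be a positive integer, and let $A\subseteq B\subseteq\mathbb R^m$ be nonempty and compact. Suppose that for every $s\in(0,1]$, the set $A$ can be covered by at most $Ms^{-d}$ balls of radius $s$. Then, for $\delta\in(0,1)$, farthest-point selection stops with at most $C_mM\delta^{-\alpha(d,m)}$ points, where $C_m$ depends only on $m$.*

We prove the theorem in §§4.1–4.3, where $C_m$ may change from line to line. In §4.4 we show that the exponent cannot be lowered.

### 4.1. Assigning an Ellipsoid to Each Selected Point

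Let $x_1,x_2,\ldots$ be a finite initial part of the selected sequence. For $i\ge2$, let $u_i$ be the unit vector that points to $x_i$ from its projection onto $\operatorname{conv}\{x_1,\ldots,x_{i-1}\}$. Then $u_i^T(x_i-x_j)\ge\delta$ for $j<i$. Moreover, $x_i$ maximizes $u_i^Tx$ over $A$, because no point of $A$ is farther from that hull.

Divide the indices $i\ge2$ into $2m$ classes according to the position and sign of a component of $u_i$ with largest absolute value. It suffices to bound the size $N$ of one class. Renumber that class in its original order, and assume by symmetry that the component is the last one and is positive.

Dividing $u_i$ by this component, which is at most one, gives a vector $(v_i,1)$ with $v_i\in Q=[-1,1]^k$. Write $x_i=(y_i,z_i)$ with $y_i\in\mathbb R^k$, and define
$$\ell_i(v)=y_i^Tv+z_i,\qquad \sigma_i(v)=\max_j\ell_j(v)-\ell_i(v).$$
The functions $\sigma_i$ are convex and nonnegative, and
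$$\sigma_i(v_i)=0,\qquad \ell_i(v_i)-\ell_j(v_i)\ge\delta\quad\text{for }j<i.\tag{3}$$

The set $U_i=\{v\in Q:\sigma_i(v)\le\delta\}$ is compact and convex and has nonempty interior. By the theorem of John (1948), there are a point $c_i$ and an ellipsoid $E_i$ centered at the origin such that
$$c_i+E_i\subseteq U_i\subseteq c_i+kE_i.$$
Let $\|\cdot\|_i$ be the norm with unit ball $E_i$. In this norm, $U_i$ has diameter at most $2k$.

For $v\in Q$ and $\tau=\max\{1,\sigma_i(v)/\delta\}$, convexity gives $v_i+(v-v_i)/\tau\in U_i$, so that $\|v-v_i\|_i\le2k\tau$. Consequently,
$$\|v-p\|_i\le2k\bigl(2+\sigma_i(v)/\delta\bigr)\qquad\text{for }v\in Q,\ p\in U_i.\tag{4}$$

### 4.2. A Packing Inequality at a Single Scale

For $s\in(0,1]$, define
$$S_i(s)=y_i+\Bigl(\frac{\delta}{4k}E_i^\circ\cap sB\Bigr)+s\Bigl(c_i+\frac12E_i\Bigr).$$

**PROPOSITION 4.1.** *For each $s$, no point belongs to more than $C_m$ of the sets $S_i(s)$.*

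PROOF. Fix a point, and let $I$ index the sets that contain it. For each $i\in I$, write the point as $y_i+a_i+sp_i$, with $a_i\in\frac{\delta}{4k}E_i^\circ$ and $p_i\in c_i+\frac12E_i$.

Take $i,j\in I$ and put $\Sigma=\sigma_j(p_i)+\sigma_i(p_j)$. By the definition of the functions $\sigma_i$,
$$\Sigma=\sigma_i(p_i)+\sigma_j(p_j)+(y_i-y_j)^T(p_i-p_j).$$
The first two terms are at most $\delta$ each. Because $y_i-y_j=a_j-a_i-s(p_i-p_j)$, inequality (4) gives
$$(y_i-y_j)^T(p_i-p_j)\le\frac{\delta}{4k}\bigl(\|p_i-p_j\|_i+\|p_i-p_j\|_j\bigr)\le2\delta+\frac\Sigma2.$$
Hence $\Sigma\le8\delta$.

The affine function $\ell_i-\ell_j=\sigma_j-\sigma_i$ is therefore at most $8\delta$ at $p_i$. It is at least $-\delta$ on the set $p_i+\frac12E_i\subseteq U_i$. This set is symmetric about $p_i$, so on it the function differs from its value at $p_i$ by at most $9\delta$. It follows that
$$|\ell_i(v)-\ell_j(v)|\le8\delta+18\delta\|v-p_i\|_i\qquad\text{for all }v\in\mathbb R^k.\tag{5}$$

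Apply (5) at $v=v_j$, with $i$ and $j$ interchanged. Since $\|v_j-p_j\|_j\le2k$, we obtain
$$\sigma_i(v_j)=\ell_j(v_j)-\ell_i(v_j)\le(8+36k)\delta.$$
By (4), the point $v_j$ lies in $\Omega=p_i+\rho E_i$, where $\rho=2k(10+36k)$.

Now keep $i$ fixed, and equip the $m$-dimensional space of affine functions on $\mathbb R^k$ with the maximum norm over $\Omega$. By (5), the functions $\ell_j$, $j\in I$, lie within distance $(8+18\rho)\delta$ of $\ell_i$. By (3), and because every $v_j$ with $j\in I$ lies in $\Omega$, their mutual distances are at least $\delta$. A volume comparison gives $|I|\le(17+36\rho)^m$. □

Let $\xi_{i1},\ldots,\xi_{ik}$ be the lengths of the semiaxes of $E_i$, and define
$$\gamma(s,\xi)=\max\Bigl\{\min\Bigl\{\frac{\delta}{s\xi},1\Bigr\},\ \xi\Bigr\},\qquad V_i(s)=\prod_{l=1}^k\gamma(s,\xi_{il}).$$

**PROPOSITION 4.2.** *For every $s\in(0,1]$, it holds that $\sum_{i=1}^NV_i(s)\le C_mMs^{-d}$.*

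PROOF. The set $S_i(s)-y_i-sc_i$ is convex and symmetric. Along the $l$th principal axis of $E_i$, it extends to a distance of at least
$$\max\Bigl\{\min\Bigl\{\frac{\delta}{4k\xi_{il}},s\Bigr\},\ \frac{s\xi_{il}}2\Bigr\}\ge\frac{s}{4k}\gamma(s,\xi_{il}).$$
It contains the cross-polytope with these semiaxes, so $\operatorname{vol}S_i(s)\ge s^kV_i(s)/C_m$.

Each $S_i(s)$ lies within distance $(1+\sqrt k)s$ of $y_i$. The points $y_i$ belong to a projection of $A$, and they can thus be covered by $Ms^{-d}$ balls of radius $s$. The union of the sets $S_i(s)$ therefore has volume at most $C_mMs^{k-d}$. Proposition 4.1 completes the proof. □

### 4.3. Combining the Scales

The factor $\gamma(s,\xi)$ is smallest at $\xi=\sqrt{\delta/s}$. We choose scales for which these critical lengths differ, so that no semiaxis can be critical at more than one of them. With $J=\lceil k/d\rceil$, let
$$s_j=\delta^{1-2^{-j}}\quad(0\le j<J),\qquad \pi_0=2^{1-J},\qquad \pi_j=2^{j-J}\quad(1\le j<J).$$
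These weights satisfy
$$\sum_{j<i}\pi_j=2^{i-J}\quad(1\le i\le J),\qquad \sum_{j<J}\pi_j2^{-j}=(J+1)2^{-J}.\tag{6}$$
In particular, they sum to one.

**PROPOSITION 4.3.** *For every $\xi>0$, it holds that $\prod_{j<J}\gamma(s_j,\xi)^{\pi_j}\ge\delta^{2^{-J}}$.*

PROOF. If $\xi>1$, every factor exceeds one. Otherwise, write $\xi=\delta^t$ with $t\ge0$. Then $\gamma(s_j,\xi)=\delta^{\tau_j(t)}$, where
$$\tau_j(t)=\min\bigl\{\max\{2^{-j}-t,0\},\ t\bigr\}.$$
The function $\sum_j\pi_j\tau_j$ vanishes at $t=0$ and for $t\ge1$. It is affine between consecutive members of $\{0,2^{-J},\ldots,2^{-1},1\}$.

At $t=2^{-i}$ with $1\le i\le J$, we have $\tau_j(t)=2^{-i}$ for $j<i$ and $\tau_j(t)=0$ for $j\ge i$. By (6), the value of the function there is $2^{-J}$. The function is thus at most $2^{-J}$ everywhere. □

PROOF OF THEOREM 4.1. Proposition 4.3, Hölder's inequality, Proposition 4.2, and (6) give, in this order,
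$$N\delta^{k2^{-J}}\le\sum_{i}\prod_{j}V_i(s_j)^{\pi_j}\le\prod_j\Bigl(\sum_iV_i(s_j)\Bigr)^{\pi_j}\le C_mM\prod_js_j^{-d\pi_j}=C_mM\delta^{-d+(J+1)d2^{-J}}.$$
By (1), $N\le C_mM\delta^{-\alpha(d,m)}$. Summing over the $2m$ classes and adding the first point proves the theorem. □

### 4.4. Sharpness of the Exponent

The extremal sets oscillate at the scales $s_j$, with a new group of $d$ coordinates for each scale. Let $T=\{t\in\mathbb R^d:t\ge0,\ e^Tt\le d/2\}$, which is a simplex containing $[0,1/2]^d$.

**PROPOSITION 4.4.** *Let $1\le d\le k$ and $\delta\in(0,1)$. There is an $m^2$-Lipschitz map $\Gamma:T\to\mathbb R^m$, with $\Gamma(0)=0$ and with the first $d$ components of $\Gamma(t)$ equal to $t$, that has the following property. If $D\subseteq\Gamma(T)$ is nonempty and $|D|<4^{-m}\delta^{-\alpha(d,m)}$, then some point of $\Gamma(T)$ has distance at least $\delta/(32\sqrt m)$ from $\operatorname{conv}(D)$.*

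PROOF. For $j\ge0$, let $h_j$ be the least integer power of two that is at least $\delta^{1-2^{-j}}$. Then $h_0=1$, the ratios $h_{j-1}/h_j$ are integer powers of two that are at least one, and $h_j^2/h_{j-1}\ge\delta/2$.

Identify each $l\in\{1,\ldots,k\}$ with the pair $(j,a)$ such that $l=(j-1)d+a$ and $1\le a\le d$. Define
$$y_{1,a}(t)=t_a,\qquad y_{j,a}(t)=\operatorname{dist}(t_a,h_{j-1}\mathbb Z)\quad(j\ge2),$$
$$q(y)=\sum_{(j,a)}\frac{y_{j,a}^2}{h_{j-1}},\qquad\Gamma(t)=\bigl(y(t),q(y(t))\bigr).$$
Each component of $y(t)$ is 1-Lipschitz, and each term of $q(y(t))$ is $d$-Lipschitz on $T$. The Lipschitz constant of $\Gamma$ is therefore at most $\sqrt{k+k^4}\le m^2$.

Let $J_a\ge1$ be the number of pairs with second entry $a$. Call $t$ *marked* if, for every $a$,
$$t_a=\sum_{j=1}^{J_a}b_{j,a}h_j\qquad\text{with integers }0\le b_{j,a}<\frac{h_{j-1}}{2h_j}.$$
Backward induction on $j$ shows that $\sum_{i\ge j}b_{i,a}h_i<h_{j-1}/2$. The terms with $i<j$ are multiples of $h_{j-1}$. For marked $t$, we thus have
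$$y_{j,a}(t)=\sum_{i\ge j}b_{i,a}h_i\in[0,h_{j-1}/2).\tag{7}$$

If two marked points $t$ and $\bar t$ differ in the digit $b_{j,a}$, then by (7) their components $y_{j,a}$ differ by at least $h_j/2$. Hence $q(y(t)-y(\bar t))\ge\delta/8$. Because $\sum_aJ_a=k$ and $\sum_a(1-2^{-J_a})=\alpha(d,m)$, the number of marked points is at least
$$\prod_{a=1}^d\frac{2^{-J_a}}{h_{J_a}}\ge2^{-k-d}\delta^{-\alpha(d,m)}\ge4^{-m}\delta^{-\alpha(d,m)}.$$

The sets $\{y:q(y-y(t))<\delta/32\}$ for marked $t$ are disjoint, since $\sqrt q$ is a norm. There is consequently a marked $t$ such that $q(y-y(t))\ge\delta/32$ for all $(y,z)\in D$. The function
$$g(y,z)=z-q(y)+q(y-y(t))$$
is affine. It vanishes at $\Gamma(t)$, and it is at least $\delta/32$ on $D$ and hence on $\operatorname{conv}(D)$. By (7), every component of its gradient has absolute value at most one. The distance bound follows. □

After scaling by a factor that depends only on $m$, the set $\Gamma(T)$ satisfies the hypothesis of Theorem 4.1 with $M$ independent of $\delta$. The exponent in that theorem is therefore sharp for $d\le k$. For $d>k$, the example with $d=k$ has the same exponent. For curves of bounded length in $\mathbb R^m$, the worst-case order is $\delta^{-(1-2^{1-m})}$.

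## 5. Bounding the Number of Efficient Solutions

### 5.1. The Upper Bounds

PROOF OF THEOREM 3.1(i). First let $\mu>0$. By (2), the set $X^*$ and all its subsets satisfy the covering hypothesis of Theorem 4.1 with $d=n-1$ and with $M$ depending only on $n$ and $\mu$. This gives the bound on the size of the set $D$ returned by Algorithm 3.1.

Take $w\in W$ and a grid point $\bar w$ with $\|w-\bar w\|_1\le\mu\delta$. Let $G$ be the face that contains $x(\bar w)$ in its relative interior. Some $x\in\operatorname{conv}(D)\cap G$ lies within $\delta$ of $x(\bar w)$, and thus within $2\delta$ of $x(w)$ by (2). The gradient of $F_{\bar w}$ at $x(\bar w)$ is orthogonal to $x-x(\bar w)$, so
$$F_{\bar w}(x)\le r(\bar w)+\delta^2/2\le F_{\bar w}(x(w))+\delta^2/2.$$
Each $f_i$ is 1-Lipschitz on $X$. Therefore,
$$F_w(x)-r(w)\le\delta^2/2+(w-\bar w)^T\bigl(f(x)-f(x(w))\bigr)\le\delta^2/2+2\mu\delta^2\le\varepsilon.$$
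Proposition 2.1 gives $\operatorname{err}(D)\le\varepsilon$.

Now let $\mu=0$. Every subset of the unit ball in $\mathbb R^m$ satisfies the covering hypothesis with $d=m$ and $M=3^m$, and $\alpha(m,m)=(m-1)/2$. For each face $G$, choose a finite $\sqrt\varepsilon/2$-net among the efficient solutions in the relative interior of $G$, and apply Theorem 4.1 to it with tolerance $\sqrt\varepsilon/2$. This yields $O(\Phi(X)\varepsilon^{-(m-1)/4})$ solutions. Every efficient solution is within $\sqrt\varepsilon$ of a convex combination of selected solutions from its own face. Orthogonality of the gradient and Proposition 2.1 again bound the error by $\varepsilon$.

Alternatively, make the same selection in the set $f(X^*)\subseteq\mathbb R^n$, whose diameter is at most $2\sqrt n$. This gives $O(\varepsilon^{-(n-1)/2})$ efficient solutions $D$ such that every point of $f(X^*)$ is within $\varepsilon$ of $\operatorname{conv}(f(D))$. Convexity of $f$ implies $\operatorname{err}(D)\le\varepsilon$. The smaller of the two sets satisfies the stated bound. □

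### 5.2. Prescribing the Efficient Set

Let $d=\min\{n-1,k\}$, so that $\alpha(d,m)=\alpha(n-1,m)$. Let $t^1,\ldots,t^n$ list the vertices of $T$, with repetitions if necessary. The map $w\mapsto\sum_iw_it^i$ then takes $W$ onto $T$. We write $x'$ for the first $d$ components of $x\in\mathbb R^m$, and $\hat t=(t,0)\in\mathbb R^m$ for $t\in T$.

**PROPOSITION 5.1.** *Let $\theta>0$, and let $\Gamma:T\to\mathbb R^m$ satisfy $\Gamma(t)'=t$. For $t\in T$, let $\omega_t:\mathbb R^m\to[0,\infty]$ be a closed convex function that vanishes exactly at $\theta\Gamma(t)$, and suppose that*
$$\omega_t(\theta\Gamma(\bar t))\le\tfrac\theta2\|t-\bar t\|^2\qquad\text{for all }t,\bar t\in T.\tag{8}$$
*Then there are convex functions $f_1,\ldots,f_n$ with 1-Lipschitz gradients such that the following hold for $w\in W$ and $t=\sum_iw_it^i$.*

*(a) The unique minimizer of $F_w$ on $\mathbb R^m$ is $x_t=\theta\Gamma(t)+\hat t$, and $F_w(x_t)=-\frac{1+\theta}2\|t\|^2$.*

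*(b) For all $x$, it holds that $F_w(x)-F_w(x_t)\ge\inf_u\{\omega_t(u)+\frac12\|x-\hat t-u\|^2\}$.*

*(c) If $x'=(1+\theta)\bar t$ with $\bar t\in T$, then $F_w(x)-F_w(x_t)\ge\frac{1+\theta}2\|t-\bar t\|^2$, with equality for $x=x_{\bar t}$.*

*If every $\omega_t$ is strongly convex with modulus $\nu$, then every $f_i$ is strongly convex with modulus $\nu/(1+\nu)$.*

PROOF. Define
$$\chi(u)=\sup_{t\in T}\bigl\{t^Tu'-\tfrac\theta2\|t\|^2+\omega_t(u)\bigr\},\qquad\varphi(x)=\min_u\bigl\{\chi(u)+\tfrac12\|x-u\|^2\bigr\},$$
and let $f_i(x)=\varphi(x)-(t^i)^Tx'$. By (8), $\chi(\theta\Gamma(t))=\frac\theta2\|t\|^2$, so the closed convex function $\chi$ is proper.

The function $\varphi$ is the Moreau envelope of $\chi$. The minimum that defines it is attained, and it is convex with 1-Lipschitz gradient (Moreau 1965). Its conjugate is $\chi^*+\frac12\|\cdot\|^2$. If every $\omega_t$ has modulus $\nu$, then so has $\chi$. The conjugate of $\varphi$ then has a $(1+1/\nu)$-Lipschitz gradient, which gives the last claim.

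Completing the square yields
$$F_w(x)+\tfrac{1+\theta}2\|t\|^2=\min_u\Bigl\{\bigl[\chi(u)-t^Tu'+\tfrac\theta2\|t\|^2\bigr]+\tfrac12\|x-\hat t-u\|^2\Bigr\}.$$
The expression in square brackets is at least $\omega_t(u)$, and it vanishes exactly at $u=\theta\Gamma(t)$. This proves (a) and (b).

For (c), choose weights $\bar w$ that correspond to $\bar t$. Then $F_w(x)=F_{\bar w}(x)+(\bar t-t)^Tx'$, and the claim follows by applying (a) to both $w$ and $\bar w$. □

These functions are normalized as follows. Suppose that all $x_t$ lie in the interior of $[-\rho,\rho]^m$, and let $R=2\rho\sqrt m$. Take $X=R^{-1}[-\rho,\rho]^m$, and replace $f$ by $x\mapsto R^{-2}f(Rx)$. The modulus of convexity and the Lipschitz constant of the gradients are unchanged. The set $X$ lies in $B$, has diameter one, and contains a stationary point of each objective, so the gradients have norm at most one on $X$. The efficient set is $\{x_t/R:t\in T\}$, and errors are multiplied by $R^{-2}$.

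### 5.3. The Lower Bound for Strongly Convex Objectives

PROOF OF THEOREM 3.1(ii) FOR $\mu>0$. Take $\Gamma$ from Proposition 4.4, and let
$$\theta=\frac{1-\mu}{m^4},\qquad\nu=\frac{\mu}{1-\mu},\qquad\omega_t(u)=\frac\nu2\|u-\theta\Gamma(t)\|^2.$$
Condition (8) holds because $\nu\theta m^4=\mu\le1$, and the objectives have modulus $\nu/(1+\nu)=\mu$. Moreover, $\|x_t\|\le2\|t\|<m$. Normalizing with $\rho=m$ and $R=2m^{3/2}$ gives a problem in $\mathcal P(n,m,\mu)$.

The efficient set is the image of $\Gamma(T)$ under a diagonal linear map whose diagonal entries are at least $\theta/R$. Let $D\subseteq X^*$ have fewer than $4^{-m}\delta^{-\alpha}$ points, where $\alpha=\alpha(n-1,m)$. By Proposition 4.4, some $x(w)$ has distance at least
$$\frac\theta R\cdot\frac{\delta}{32\sqrt m}=\frac{(1-\mu)\delta}{64m^6}$$
from $\operatorname{conv}(D)$. Strong convexity and Proposition 2.1 give
$$\operatorname{err}(D)\ge\frac{\mu(1-\mu)^2\delta^2}{8192\,m^{12}}.$$
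This exceeds $\varepsilon$ for $\delta=100m^6\sqrt{\varepsilon/\mu}/(1-\mu)$. Hence
$$N(\varepsilon)\ge4^{-m}\left(\frac{\sqrt\mu\,(1-\mu)}{100\,m^6\sqrt\varepsilon}\right)^{\alpha}.\tag{9}$$
If this value of $\delta$ is at least one, (9) holds for any problem. □

### 5.4. The Lower Bound for Convex Objectives

Without strong convexity, the efficient set may oscillate with large amplitude, and two scales suffice.

PROOF OF THEOREM 3.1(ii) FOR $\mu=0$. By fixing surplus variables at zero, we may assume that $k\le2(n-1)$. Then $d\le k\le2d$ and $\beta=k/4$. Let $h\le1/2$ be an integer power of two, and define
$$y_a(t)=t_a\quad(a\le d),\qquad y_{d+a}(t)=\operatorname{dist}(t_a/h,\mathbb Z)\quad(a\le k-d),\qquad\Gamma(t)=\bigl(y(t),\|y(t)\|^2\bigr).$$
Let $g_t$ be the affine function
$$g_t(y,z)=z-\|y\|^2+\|y-y(t)\|^2.$$
Set $\omega_t=h^2g_t/4$ on $\{(y,z):z\ge\|y\|^2\}$ and $\omega_t=\infty$ elsewhere. Because $\|y(t)-y(\bar t)\|^2\le2h^{-2}\|t-\bar t\|^2$, Proposition 5.1 applies with $\theta=1$. The points $x_t$ are bounded in terms of $m$, so the normalization changes errors by a factor that depends only on $m$. We argue before normalization.

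Call $t$ marked if $t_a=b_ah+\bar b_ah^2$ for every $a$, with integers $0\le b_a,\bar b_a<1/(2h)$ and with $\bar b_a=0$ for $a>k-d$. There are $(2h)^{-k}$ marked points. Their images $y(t)$ lie in $[0,1/2]^k$ and have mutual distances at least $h/2$.

Let $D$ consist of fewer than $(2h)^{-k}$ efficient solutions $x_{\tilde t}$. There is then a marked $t$ such that
$$g_t(\Gamma(\tilde t))=\|y(\tilde t)-y(t)\|^2\ge h^2/16\qquad\text{for all }x_{\tilde t}\in D.$$
The gradient of $g_t$ has norm at most $\sqrt m$. Let $w$ correspond to $t$, and put $\eta=h^2/(64\sqrt m)$.

Any $x\in\operatorname{conv}(D)$ has the form $x=p+(\bar t,0)$, where $p$ is a convex combination of the points $\Gamma(\tilde t)$ and $\bar t=p'\in T$. In particular, $g_t(p)\ge h^2/16$ and $x'=2\bar t$. If $\|\bar t-t\|\ge\eta$, then Proposition 5.1(c) gives $F_w(x)-r(w)\ge\eta^2$.

Suppose instead that $\|\bar t-t\|<\eta$. Any $u$ with $\|x-\hat t-u\|<\eta$ satisfies $\|u-p\|<2\eta$. Hence $g_t(u)\ge h^2/32$ and $\omega_t(u)\ge h^4/128\ge\eta^2/2$. For all other $u$, the quadratic term in Proposition 5.1(b) is at least $\eta^2/2$. Thus $F_w(x)-r(w)\ge\eta^2/2$.

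In both cases, Proposition 2.1 bounds the error from below by a constant times $h^4$. Choosing $h$ of order $\varepsilon^{1/4}$ proves the claim for small $\varepsilon$. The remaining values are covered by decreasing $c$. □

## 6. Comparison with Sandwich Algorithms

### 6.1. Problems with the Same Pareto Surface

Let $m\ge n$ and $\mu>0$, and consider the problems of §5.3. By Proposition 5.1, their Pareto surfaces consist of the points with components
$$\frac{1+\theta}{R^2}\Bigl(\frac12\|t\|^2-(t^i)^Tt\Bigr),\qquad i=1,\ldots,n,\quad t\in T.$$
This surface does not depend on $\Gamma$. A sandwich algorithm that uses only weights and objective vectors therefore behaves identically on all of these problems.

To certify tolerance $\varepsilon$, such an algorithm needs, for every $w$, a stored solution $x$ with $F_w(x)\le r(w)+\varepsilon$. By Proposition 5.1(c), the parameters of the stored solutions must then form an $O(\sqrt\varepsilon)$-net of $T$. This takes $\Omega(\varepsilon^{-(n-1)/2})$ solutions.

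In contrast, Theorem 3.1 shows that $O(\varepsilon^{-\alpha(n-1,m)/2})$ solutions suffice. For the choice $\Gamma(t)=\hat t$, which gives the same Pareto surface, the efficient set is a simplex and $n$ solutions give zero error. The Pareto surface alone thus does not determine how large the database has to be.

### 6.2. Dependence on the Number of Variables

The grid in Algorithm 3.1 can be chosen with $O(\varepsilon^{-(n-1)/2})$ points, with a constant that depends only on $n$ and $\mu$. This bounds $N(\varepsilon)$ for every $m$. Few variables are needed for this bound to become nearly tight.

**PROPOSITION 6.1.** *Let $\mu\in(0,1)$, $\varepsilon\in(0,1/4]$, and $m\ge(n-1)\lceil\log_2\log_2(1/\varepsilon)\rceil+1$. Then some problem in $\mathcal P(n,m,\mu)$ has*
$$N(\varepsilon)\ge c\,\varepsilon^{-(n-1)/2}\bigl(\log(1/\varepsilon)\bigr)^{-3(n-1)},$$
*where $c>0$ depends only on $n$ and $\mu$.*

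PROOF. Let $J=\lceil\log_2\log_2(1/\varepsilon)\rceil$, and apply (9) with $m_0=(n-1)J+1$ variables. Then $\alpha=(n-1)(1-2^{-J})$ and $\varepsilon^{2^{-J}}\ge1/2$. Moreover,
$$4^{m_0}=O\bigl((\log(1/\varepsilon))^{2(n-1)}\bigr),\qquad m_0^6=O\bigl(\log(1/\varepsilon)\bigr).$$
These estimates give the bound for $m=m_0$. For $m>m_0$, constrain the additional variables to zero and add half their squared norm to every objective. □

## 7. Summary and Discussion

We have determined the worst-case number of efficient solutions required by the decision-space error of Bokrantz and Forsgren (2013), for objectives with Lipschitz gradients over a polytope. The bounds are sharp up to factors that do not depend on the tolerance. For strongly convex objectives, the exponent is below the sandwich exponent $(n-1)/2$ in every fixed dimension, and each additional group of $n-1$ variables halves the difference.

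The results concern the number of stored solutions. Algorithm 3.1 still solves order $\varepsilon^{-(n-1)/2}$ weighted-sum problems before it discards most of the results. The constants grow rapidly with $m$ and have not been optimized, and the problems that attain the lower bounds depend on $\varepsilon$.

Treatment planning problems have thousands of variables, so Proposition 6.1 is the statement most relevant to them. It shows that Lipschitz gradients and good conditioning cannot by themselves guarantee a database much smaller than the sandwich rate suggests. Such a guarantee must use further structure. One candidate is that the dose penalties are sums of functions of single linear forms, a restriction that our constructions do not impose. We leave the exponent for that narrower class open.
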